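# Work Statistics of Random Quenches, a Stable Wigner Theorem and Information Scrambling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The work done in a sudden quench depends on the moduli of the overlaps between energy eigenstates, whereas out-of-time-order correlators depend on their phases. We show that the phases can be recovered from data whose accuracy is independent of the system size. Consider a fixed number of nondegenerate $N$-level Hamiltonians of bounded norm. Suppose that $m_0$ of them are drawn from the Gaussian unitary ensemble (GUE), or from any law within relative entropy $O(N^2)$ of it, where $m_0$ is an absolute constant. The others are arbitrary, and no eigenbasis is known. For large $N$ and with high probability, the spectra and the thermal work distributions of the quenches to the random Hamiltonians determine the whole family, up to one unitary or antiunitary transformation. The determination is stable in the normalized Hilbert–Schmidt norm, uniformly in $N$. Consequently, $O(N^2)$ ideal two-point energy measurements give the Hamiltonians and their out-of-time-order correlators at bounded times, to any fixed accuracy and up to time reversal. For the GUE, this order is necessary to reconstruct the Hamiltonians. The proof gives $m_0=10^4$, but neither an explicit stability constant nor an efficient algorithm.

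---

Work in an isolated quantum system is defined through two energy measurements, one before and one after the driving [1]. For a sudden quench, its statistics involves only the two spectra and the squared overlaps between the two eigenbases. Random-matrix models of such quenches have been studied in Refs. [2–4].

Information scrambling is usually diagnosed by out-of-time-order correlators (OTOCs), which are sensitive to the phases of the same overlaps. Known thermodynamic representations of OTOCs use protocols more elaborate than a quench [5, 6]. Without time reversal, measuring an OTOC can require a number of experiments exponential in the number of qubits [7].

Chenu, Molina-Vilaplana and del Campo [4], building on Ref. [8], proposed that work statistics can nevertheless serve to assess scrambling. For a quench between independent GUE Hamiltonians, they related the characteristic function of work to a Loschmidt echo and, at infinite temperature, to the first frame potential. This raises the question of whether work statistics *determines* scrambling, and at what precision.

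The natural tool is Wigner's theorem, by which the transition probabilities between all pure states fix these states up to a unitary or antiunitary map [9]. Its stability has been studied for maps defined on all states [10]. A robust finite version is also known, which adds specially constructed states and has dimension-dependent error bounds [11]. A few quenches, however, give access to only $O(N)$ states, and these cannot be chosen. For two bases, the moduli need not fix the phases even when $N=4$ [12]. A constant number of random bases does suffice to recover one pure state, provided that the bases themselves are known [13].

In this work we prove a Wigner theorem for a constant number of *unknown* random bases, with stability independent of the dimension. We deduce that work statistics determines the Hamiltonians and their OTOCs, under the assumptions stated in Theorem 2. We also find the optimal order in $N$ of the number of measurements needed for the reconstruction, and show that the randomness assumption cannot simply be dropped.

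## 1. Work statistics of a family of quenches

*Work probability distribution.—* Let $\hat H_1,\dots,\hat H_m$ act on $\mathbb C^N$ and have simple spectra,

$$\hat H_a=\sum_i E_i^a\,|i_a\rangle\langle i_a| .$$

Let $U_a$ be the unitary matrix with columns $|i_a\rangle$, ordered by energy. The system is prepared in the state $\hat\rho_a=e^{-\beta\hat H_a}/Z_a$ and quenched to $\hat H_b$. The work distribution is

$$p_{ab}(W)=\sum_{i,j}\frac{e^{-\beta E_i^a}}{Z_a}\,\big|(U_a^\dagger U_b)_{ij}\big|^2\,\delta\big(W-E_j^b+E_i^a\big). \tag{1}$$

One *two-point measurement* returns the pair $(E_i^a,E_j^b)$. The Hamiltonians are drawn once and are the same in every repetition.

*Notation.—* We write $|M|$ for the entrywise modulus of a matrix or vector, and $\bar M$ for its entrywise conjugate. The operator and Euclidean norms are denoted by $\|\cdot\|$, and

$$\|M\|_2^2=\frac1N\,\mathrm{Tr}\,M^\dagger M,$$

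also for rectangular $M$. The GUE has density proportional to $e^{-N\,\mathrm{Tr}\hat H^2/2}$.

### 1.1 Exact data

With unlimited precision, two quenches along a line of Hamiltonians are enough.

**Proposition 1.** *Let $N\ge3$ and let $\hat H_1,\hat H_2$ be independent GUE matrices. Almost surely, the pair is determined up to a unitary or antiunitary transformation by $|U_1^\dagger U_2|$ and the spectra of $\hat H_1$, $\hat H_2$ and $(\hat H_1+\hat H_2)/2$.*

*Proof.* Put $U=U_1^\dagger U_2$. The map $U\mapsto(|U_{ij}|^2)$ to doubly stochastic matrices is a submersion almost everywhere [14]. By Sard's theorem, its value is almost surely regular. The fibre is then a compact manifold of dimension $2N-1$, so it consists of finitely many classes under rephasing of rows and columns.

Expanding $\mathrm{Tr}(\hat H_1+\hat H_2)^4$ shows that the data determine

$$\mathrm{Tr}(\hat H_1\hat H_2)^2=\sum_{ijkl}E_i^1E_k^1E_j^2E_l^2\,\mathrm{Re}\big(U_{ij}\bar U_{kj}U_{kl}\bar U_{il}\big).$$

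The spectra are independent of $U$ and have a density. Almost surely, therefore, this number distinguishes two classes unless all the real parts agree.

If they agree, make the first row and column of both matrices positive. The terms with $k=l=1$ show that the remaining entries are equal or conjugate. These entries are almost surely nonreal, so the terms with $k=1$ or $l=1$ force the same choice for all of them. ∎

This argument separates the candidates by a single real number and gives no control of errors. The rest of the paper concerns data of fixed accuracy as $N\to\infty$.

### 1.2 A stable Wigner theorem

Set $m_0=10^4$ and let $m\ge m_0$. Consider unitaries $V_1,\dots,V_m\in U(N)$ such that

$$\big\|\,|V_a^\dagger V_b|-|U_a^\dagger U_b|\,\big\|_2\le\delta\qquad(a\le m,\ b\le m_0). \tag{2}$$

We call $(U_1,\dots,U_m)$ *$(\varepsilon,\delta)$-rigid* if, for every such family, there are a unitary $R$ and diagonal unitaries $D_a$ with

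$$\max_a\|V_a-RU_aD_a\|_2\le\varepsilon\quad\text{or}\quad\max_a\|\bar V_a-RU_aD_a\|_2\le\varepsilon . \tag{3}$$

**Theorem 1.** *For every $m\ge m_0$, $K>0$ and $\varepsilon>0$ there are $\delta>0$ and $N_0$ such that the following holds for $N\ge N_0$. Let $U_1,\dots,U_{m_0}$ be independent Haar unitaries, and let the remaining $U_a$ be arbitrary fixed unitaries. Then $(U_1,\dots,U_m)$ is $(\varepsilon,\delta)$-rigid with probability at least $1-e^{-KN^2}$.*

The proof is given in Appendices A–C and runs as follows. Stack some of the $U_a^\dagger$ into a matrix $X$, and the corresponding $V_a^\dagger$ into $Y$. Most vectors $u$ of any other random basis give a point $|Xu|$ close to the surface $\{|Yv|:\|v\|=1\}$. Transverse near-intersections are too rare to account for this, even after optimizing over $Y$. The two surfaces must therefore be nearly tangent at many points.

Tangency at one point confines $Y$, up to phases and a small rank, to the span of $X$ and $\bar X$. Tangency at a second point excludes one of the two. This lowers the rank of $Y-X$ by a constant factor. The number of parameters in $Y$ falls in proportion, so the argument can be repeated with the same bases.

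Counting powers of a small scale at order $N^2$ is an idea from Voiculescu's free entropy dimension [15]. Iterated linearization was used in that setting by Jung [16].

### 1.3 Reconstruction of the Hamiltonians

Since $K$ is arbitrary in Theorem 1, the result extends well beyond the GUE.

**Theorem 2.** *Fix $m\ge m_0$, $\beta\ge0$ and $K,L,\varepsilon>0$. There are $\delta>0$ and $N_0$ such that the following holds for $N\ge N_0$. Let the joint law of $\hat H_1,\dots,\hat H_{m_0}$ have relative entropy at most $KN^2$ with respect to independent GUE matrices. Let the remaining $\hat H_a$ be fixed, with simple spectra. Put $\pi_L=\mathbb P(\max_a\|\hat H_a\|>L)$.*

*With probability at least $1-\varepsilon-\pi_L$, every family of $N\times N$ Hermitian matrices $\hat H_a'$ with the same spectra and with*

$$d_{\rm TV}(p_{ab},p'_{ab})\le\delta\qquad(a\le m,\ b\le m_0,\ b\ne a)$$

*satisfies*

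$$\max_a\big\|\hat H_a'-R\hat H_aR^{-1}\big\|_2\le\varepsilon \tag{4}$$

*for a single unitary or antiunitary $R$.*

*Proof.* For probability measures $\mathbb P,\mathbb Q$ and an event $\mathcal E$, monotonicity of the relative entropy $S$ gives

$$\mathbb P(\mathcal E)\le\frac{S(\mathbb P\|\mathbb Q)+\ln2}{\ln(1/\mathbb Q(\mathcal E))}. \tag{5}$$

Rigidity does not depend on the phases of the eigenvectors, and GUE eigenbases are Haar distributed up to these phases. Apply Theorem 1 with exponent $(K+1)/\varepsilon$. By Eq. (5), the eigenbases are $(\varepsilon/2L,\delta_1)$-rigid with probability at least $1-\varepsilon$, for some $\delta_1$ independent of $N$.

The random Hamiltonians have a joint density. The $N^2$ values of $W$ in Eq. (1) are thus almost surely distinct when $b\le m_0$ and $b\neq a$. If all norms are at most $L$, every Boltzmann weight is at least $e^{-2\beta L}/N$. Using $(x-y)^2\le|x^2-y^2|$ for $x,y\ge0$, we obtain

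$$\big\|\,|V_a^\dagger V_b|-|U_a^\dagger U_b|\,\big\|_2^2\le2e^{2\beta L}\,d_{\rm TV}(p_{ab},p'_{ab}),$$

where $V_a$ is the eigenbasis of $\hat H'_a$. For $\delta=e^{-2\beta L}\delta_1^2/2$, Eq. (3) therefore holds with accuracy $\varepsilon/2L$. This implies Eq. (4). ∎

For example, let $\hat H_a=\hat H_a^{(0)}+g\hat G_a$, with independent GUE matrices $\hat G_a$ and a fixed $g>0$. The relative entropy is

$$\frac{N^2}{2}\sum_{a\le m_0}\Big(\|\hat H_a^{(0)}\|_2^2+g^2-1-\ln g^2\Big).$$

The theorem thus covers an arbitrarily weak random perturbation of any bounded Hamiltonians, including commuting or integrable ones. The strength $g$ affects $\delta$ and $N_0$, but not $m_0$.

### 1.4 Number of measurements

**Theorem 3.** *(i) Under the assumptions of Theorem 2, there is a constant $C$, independent of $N$, with the following property. For large $N$, a rule using $CN^2$ two-point measurements returns Hamiltonians satisfying Eq. (4) with probability at least $1-2\varepsilon-\pi_L$. It needs no prior knowledge of the spectra or eigenvectors.*

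*(ii) There are $\varepsilon_0,c>0$ such that the following holds for large $N$ and $m_0$ independent GUE Hamiltonians. Any rule using at most $cN^2$ two-point measurements achieves Eq. (4) with $\varepsilon=\varepsilon_0$ with probability at most $1/2$. This remains true if the rule knows the spectra and chooses the quenches adaptively.*

*Proof of (i).* Repeat each quench $n=C'N^2$ times, and suppose that all norms are at most $L$. Each level of $\hat H_a$ occurs as a first outcome with probability at least $e^{-2\beta L}/N$. All levels are therefore observed with probability tending to one.

The empirical version of a distribution with $N^2$ atoms has expected total variation error at most $N/(2\sqrt n)$. For large $C'$, all the errors are below $\delta/2$ with probability at least $1-\varepsilon/2$. Return any family with the observed spectra whose work distributions are within $\delta/2$ of the empirical ones. The true family qualifies, and Theorem 2 applies to every family that does. ∎

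Part (ii) is proved in Appendix D.

## 2. Work statistics and information scrambling

### 2.1 Out-of-time-order correlators

Let $\hat H_b(t)=e^{it\hat H_a}\hat H_be^{-it\hat H_a}$, and consider the regularized OTOC [17]

$$F_{ab}(t)=\mathrm{Tr}\Big[\big(\hat\rho_a^{1/4}\hat H_b(t)\,\hat\rho_a^{1/4}\hat H_b\big)^2\Big]. \tag{6}$$

**Corollary.** *If two families have the same spectra, contained in $[-L,L]$, and satisfy Eq. (4), then for all $a,b,t$,*

$$|F_{ab}(t)-F'_{ab}(t)|\le C(\beta,L)\,(1+|t|)\,\varepsilon .$$

*Proof.* Duhamel's formula gives

$$\|e^{z\hat H}-e^{z\hat H'}\|_2\le|z|\,e^{L|\mathrm{Re}\,z|}\,\|\hat H-\hat H'\|_2 .$$

Replace the factors in Eq. (6) one at a time, using $Z_a\ge Ne^{-\beta L}$ and $|\mathrm{Tr}\,M|\le N\|M\|_2$. This proves the claim for unitary $R$.

An antiunitary $R$ amounts to transposing all the Hamiltonians, which reverses the order of the factors in a trace. It sends $F_{ab}(t)$ to $F_{ab}(-t)$, and these are equal by time translation and cyclicity. ∎

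The same proof applies to the normalized trace of any fixed product of the $\hat H_a$ and their exponentials, up to one global reversal of order. Theorems 2 and 3(i) therefore give OTOCs of any fixed order at bounded times. They also give echo amplitudes of the thermofield double state with any fixed number of forward and backward steps.

In particular, the two Hamiltonians in Eq. (6) can be an arbitrary fixed pair with bounded, simple spectra. The random Hamiltonians then act as references, and they need not be calibrated.

### 2.2 The role of randomness

Let $N$ be an odd prime, and let $\hat Q$ and $\hat S$ be the clock and shift matrices. Set

$$\hat H_1=e^{i}\hat Q+\text{h.c.},\qquad \hat H_2=e^{i}\hat S^{\,s}+\text{h.c.},\qquad s\not\equiv0 \pmod N .$$

Both spectra are simple and independent of $s$, and every transition probability equals $1/N$. The work distributions are thus independent of $s$ at every temperature.

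For $s=1$ the two Hamiltonians commute up to $O(1/N)$, while for $s=(N+1)/2$ they anticommute up to $O(1/N)$. In the second case $\hat H_2(t)=e^{2it\hat H_1}\hat H_2+o(1)$. At $\beta=0$ one finds

$$\lim_{N\to\infty}F_{12}(t)=\begin{cases}6,&s=1,\\ 6J_0(8t),&s=(N+1)/2,\end{cases}$$

where $J_0$ is the Bessel function. One OTOC is constant and the other decays. The ambiguity persists if we add Hamiltonians diagonal in the other $N-1$ standard mutually unbiased bases.

The value $1/N$ is also the GUE average of the transition probability [2, 4]. The information recovered in Theorem 2 is therefore lost if the transition probabilities are replaced by their GUE average.

## 3. Summary and Discussion

We have shown that sudden quenches to a fixed number of unknown random Hamiltonians determine a bounded, nondegenerate family of Hamiltonians, up to the symmetries in Wigner's theorem. The required accuracy of the work distributions is independent of the dimension, and the order $N^2$ in the number of measurements is optimal for the GUE. This gives a precise form to the proposal that work statistics can be used to assess scrambling.

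The result assumes that the competing Hamiltonians have the same dimension and that the measurements resolve individual levels. The lower bound concerns the reconstruction of the Hamiltonians, so a single OTOC might be cheaper to estimate. The dependence of $\delta$ on $\varepsilon$ comes from a compactness argument, and our reconstruction rule is an exhaustive search. Finally, $m_0$ has not been optimized. We do not know whether three Hamiltonians already give stability independent of $N$.

## Appendix A. Small-ball estimates

Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb C^N=\mathbb R^{2N}$. If $P$ is a real orthogonal projection of rank $1\le r\le2N-2$, then $\|Pu\|^2$ has the beta distribution with parameters $r/2$ and $N-r/2$. Hence

$$\sigma\{u:\|Pu\|\le\kappa\}\le\frac{\Gamma(N)\,\kappa^r}{\Gamma(r/2+1)\,\Gamma(N-r/2)}\le2^N\kappa^r. \tag{A1}$$

We also use the fact that the unit ball of a $d$-dimensional real normed space has a $\kappa$-net of at most $(3/\kappa)^d$ points. Below, $C$ may depend on the fixed parameters, but not on $N$ or on the small scale $\kappa\le1$.

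The first lemma is the unitary version of a Brascamp–Lieb inequality, with the heat-flow proof of Refs. [18, 19].

**Lemma 1.** *If $u_1,\dots,u_N$ are the columns of a Haar unitary and the sets $S_j$ are measurable, then*

$$\mathbb P(u_j\in S_j\text{ for all }j)\le\prod_j\sigma(S_j)^{1/2}.$$

*Proof.* Take the standard orthonormal basis of anti-Hermitian matrices, each element of which is supported on at most two indices. Let $\nabla$ collect the derivatives along right multiplication by these elements, and let $\Delta$ be the corresponding Laplacian. Since $\Delta$ is bi-invariant, $e^{s\Delta}$ preserves the functions of a given column.

For smooth $f_j>0$ put $h_j=\ln\big(e^{s\Delta}f_j(u_j)\big)$ and $h=\sum_jh_j$. Integration by parts gives

$$\frac{d}{ds}\int e^{h/2}\,dU=\int e^{h/2}\Big(\frac12\sum_j\|\nabla h_j\|^2-\frac14\|\nabla h\|^2\Big)dU .$$

This is nonnegative, because each derivative is nonzero on at most two of the $h_j$. Comparing $s=0$ with $s=\infty$ yields

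$$\int\prod_jf_j(u_j)^{1/2}\,dU\le\prod_j\Big(\int f_j\,d\sigma\Big)^{1/2}.$$

Approximating indicator functions proves the lemma. ∎

In particular,

$$\mathbb P(\text{at least }\alpha N\text{ columns lie in }S)\le2^N\sigma(S)^{\alpha N/2}. \tag{A2}$$

*Transverse near-intersections.—* Let $X,Y$ be $kN\times N$ matrices of norm at most $3\sqrt k$. For a unit vector $u$, let $\Psi(u)$ be the diagonal unitary with $\Psi(u)Xu=|Xu|$, taking the entry $1$ wherever $Xu$ vanishes. Given $\gamma,\eta\in(0,1)$, let $\mathcal S(Y,\eta,\kappa)$ be the set of unit vectors $u$ with the following three properties, where $\Psi=\Psi(u)$.

- **(S1)** At most $\gamma N/8$ entries of $Xu$ have modulus below $\eta/\sqrt N$.
- **(S2)** For every diagonal unitary $\Phi$, the block row $[\Psi X,\ \bar\Psi\bar X,\ \Phi Y,\ \bar\Phi\bar Y]$ has at least $(2+\gamma)N$ singular values $\ge\eta$.
- **(S3)** There is a unit vector $v$ with $\|\,|Xu|-|Yv|\,\|\le\kappa$.

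**Lemma 2.** *For $N\ge12/\gamma$, we have $\sigma(\mathcal S(Y,\eta,\kappa))\le C^N\kappa^{\gamma N/2}$, where $C=C(k,\gamma,\eta)$.*

*Proof.* Let $\Gamma\subset\mathbb R^{4N}$ be the set of pairs $(u,v)$ satisfying (S1)–(S3). Let $\mathcal N(r)$ be the least number of balls of radius $r$, centred in $\Gamma$, that cover $\Gamma$.

Take $\sqrt\kappa\le r\le1$ and two points $(u,v)$ and $(u+h,v+h')$ of $\Gamma$ at distance at most $r$. Choose a diagonal unitary $\Phi$ with $\Phi Yv=|Yv|$, and define the real-linear map

$$\mathcal A(h,h')=\mathrm{Re}\,(\Psi Xh-\Phi Yh').$$

By (S3) and the Cauchy–Schwarz inequality, the vectors of squared moduli for $X$ and $Y$ differ by at most $C\kappa$ in $\ell^1$ at both points. Subtract these two relations. The terms quadratic in $(h,h')$ have $\ell^1$ norm at most $Cr^2$, and replacing $|Yv|$ by $|Xu|$ in the linear term costs at most $C\kappa r$. Thus

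$$\sum_i|(Xu)_i|\,|\mathcal A(h,h')_i|\le Cr^2 .$$

Delete the exceptional coordinates in (S1). The rest of $\mathcal A(h,h')$ has $\ell^1$ norm at most $Cr^2\sqrt N$. Delete also its $\lfloor\gamma N/8\rfloor$ largest coordinates. The remaining entries are at most $Cr^2/\sqrt N$, so their Euclidean norm is at most $Cr^2$. There are at most $2^{kN}$ choices for the deleted set.

The singular values of $\mathcal A$ are those in (S2) divided by $\sqrt2$. After at most $\gamma N/4$ rows are deleted, at least $(2+3\gamma/4)N$ singular values are still $\ge\eta/\sqrt2$, by interlacing. For each deleted set, $(h,h')$ therefore lies within $Cr^2$ of a fixed subspace of dimension at most $(2-3\gamma/4)N$. Consequently,

$$\mathcal N(r^2)\le\mathcal N(r)\,C^Nr^{-(2-3\gamma/4)N}\le\mathcal N(r)\,r^{-(2-2\gamma/3)N},$$

where the last step holds for $r\le r_0(k,\gamma,\eta)$.

Apply this with $r=\kappa^{1/2},\kappa^{1/4},\dots$ for as long as $r\le r_0$. The product of these radii is at least $\kappa$, and $\mathcal N(r)\le C^N$ for $r\ge r_0^2$. Hence

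$$\mathcal N(\kappa)\le C^N\kappa^{-(2-2\gamma/3)N}.$$

By Eq. (A1), a cap of radius $\kappa$ has measure at most $2^N\kappa^{2N-2}$. Multiplying the two bounds proves the lemma. ∎

## Appendix B. Generic properties of the random bases

Let $I_0=\{1,\dots,250\}$. Let $I$ be either $I_0$ or $I_0\cup\{a\}$ with $250<a\le m$, and put $k=|I|$. Let $X$ be the $kN\times N$ matrix with blocks $U_c^\dagger$, $c\in I$. Its rows are unit vectors and $X^\dagger X=k$. The *probes* are the matrices $U_b$ with $b\le m_0$ and $b\notin I$. There are at least $9749$ of them.

The properties below are unchanged when all the $U_c$ are multiplied on the left by the same unitary. At most one of the matrices involved is not random. In estimating probabilities, we may therefore take all of them to be independent and Haar distributed.

**Lemma 3.** *Fix $K>0$, $q,\rho\in(0,1]$ and $\gamma,\eta\in(0,1)$. For small enough positive $\kappa,\eta_1,\eta_2$, each of the following properties fails with probability at most $e^{-(K+1)N^2}$ for large $N$. Each constant depends only on $K$ and on the parameters in its own statement.*

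**(G1)** *There are no $N\times\lceil qN\rceil$ matrices $M_1,\dots,M_4$ and diagonal matrices $\Lambda_j=\mathrm{diag}(\lambda_{ji})$, all of norm at most $1$, such that*

$$\|\Lambda_1XM_1+\Lambda_2XM_2+\Lambda_3\bar XM_3+\Lambda_4\bar XM_4\|_2\le\kappa$$

*while, for at least $2kN/5$ indices $i$, one of $\lambda_{1i}M_1+\lambda_{2i}M_2$ and $\lambda_{3i}M_3+\lambda_{4i}M_4$ has at least $qN/5$ singular values $\ge\eta$.*

**(G2)** *In each probe, at most $N/10$ columns violate (S1) with threshold $\eta_1$.*

**(G3)** *For each probe and each diagonal unitary $\Theta$, at most $N/10$ columns $u$ have the following property: for some $|z|=1$, the bound $|\Psi(u)_{ii}^2-z\Theta_{ii}|\le\eta_2$ holds for at least $kN/10$ indices $i$.*

**(G4)** *Take $\gamma=\rho/3$. For every $Z$ with $\mathrm{rank}\,Z\le\lceil\rho N\rceil$ and $\|Z\|\le2\sqrt k$, some probe has at most $3N/4$ columns in $\mathcal S(X+Z,\eta,\kappa)$.*

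*Proof of (G1).* Replace the $M_j$ and $\Lambda_j$ by points of a $\kappa$-net of size $(C/\kappa)^{8N\lceil qN\rceil+8kN}$. For small $\kappa$, this changes the two thresholds to $C\kappa$ and $\eta/2$. Fix a net point.

Row $i$ of the displayed sum has the form $T(x)=xM+\bar xM'$, where $x$ is row $i$ of $X$. We have

$$xM=\tfrac12\big(T(x)-iT(ix)\big),\qquad \bar xM'=\tfrac12\big(T(x)+iT(ix)\big).$$

If $M$ or $M'$ has $r$ singular values $\ge\eta/2$, it has $2r$ of them as a real-linear map. Weyl's inequality then gives $T$ at least $r$ such singular values. For the indices counted in (G1), Eq. (A1) yields

$$\sigma\{x:\|T(x)\|\le C\kappa\}\le C^N\kappa^{qN/5}.$$

At most $N$ rows of the sum have norm above $C\kappa$, so this event must occur for at least $(2k/5-1)N$ of those indices. Apply Lemma 1 in each block and sum over the choices of indices. The probability is at most $C^{N^2}\kappa^{(2k-5)qN^2/50}$.

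Since $(2k-5)/50\ge9.9$, the sum over the net is at most $C^{N^2}\kappa^{qN^2}$ for large $N$. This is below $e^{-(K+1)N^2}$ when $\kappa$ is small.

*Proof of (G2).* Condition on $X$. For uniform $u$, each block of $Xu$ is uniform on the sphere. If (S1) fails, some block has more than $\gamma N/8k$ small entries. By Eq. (A1), this has probability at most $k4^N\eta_1^{\gamma N/4k}$. Apply Eq. (A2) and take $\eta_1$ small.

*Proof of (G3).* Replace $\Theta$ and $z$ by points of $\eta_2$-nets. Some block must contain at least $N/10$ of the indices in question. Within a block, the phases are independent and uniform. For fixed $\Theta$, the probability for one column is thus at most

$$(C/\eta_2)\,2^N(3\eta_2)^{N/10}.$$

Apply Eq. (A2), sum over the $(C/\eta_2)^{kN}$ choices of $\Theta$, and take $\eta_2$ small.

*Proof of (G4).* Factoring $Z$ through $\mathbb C^{\lceil\rho N\rceil}$ gives an operator-norm $\kappa$-net of size

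$$(C/\kappa)^{2(k+1)N\lceil\rho N\rceil},\qquad 2(k+1)\le504 .$$

If $\|Y-Y'\|\le\kappa\le\eta/4$, then $\mathcal S(Y,\eta,\kappa)\subset\mathcal S(Y',\eta/2,2\kappa)$.

Condition on $X$ and fix a net point. By Lemma 2 and Eq. (A2), a given probe has more than $3N/4$ columns in the larger set with probability at most $C^{N^2}\kappa^{\rho N^2/16}$. The probes are independent, and $9749/16>609$. Summing over the net, the failure probability is at most $C^{N^2}\kappa^{100\rho N^2}$ for large $N$. Take $\kappa$ small. ∎

## Appendix C. Proof of Theorem 1*Passing to a limit.—* Suppose that the theorem fails for some $m,K,\varepsilon$. Then there are sequences $N\to\infty$ and $\delta\to0$ along which the nonrigid families have probability greater than $e^{-KN^2}$.

With rational parameters, Lemma 3 lists countably many properties. By a diagonal argument, we can choose a nonrigid family for each $N$ so that each property holds for all large $N$ in the sequence. Choose also matrices $V_a$ that satisfy Eq. (2) and violate Eq. (3) for all $R$ and $D_a$.

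Fix a free ultrafilter $\omega$ on the sequence. Let $\mathcal M$ be the tracial ultraproduct [20], which consists of the sequences of $N\times N$ matrices of bounded operator norm, modulo those with $\lim_\omega\|M\|_2=0$. It is a $\mathrm{II}_1$ factor. Diagonal sequences form an abelian von Neumann subalgebra. Unitaries and diagonal unitaries have representatives of the same kind.

For a block matrix over $\mathcal M$, put

$$\mathrm{rk}\,M=\lim_{\eta\downarrow0}\lim_\omega\frac1N\,\#\{\text{singular values of }M\text{ that are}\ge\eta\}.$$

This is the trace of the support projection of $M$. It is subadditive and obeys the rank–nullity formula. If $\mathrm{rk}\,M\le q$, then keeping the largest $\lceil qN\rceil$ singular values gives another representative of $M$. The *distribution* of diagonal elements is the limit of the empirical distribution of their entries.

**Lemma 4.** *Let the $\Lambda_j$ be diagonal, let $M_j\in\mathcal M$, and suppose that*

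$$\Lambda_1XM_1+\Lambda_2XM_2+\Lambda_3\bar XM_3+\Lambda_4\bar XM_4=0 .$$

*Let $q$ be the rank of the block column $(M_1;\dots;M_4)$. If $q>0$, the set of $\lambda\in\mathbb C^4$ with*

$$\max\big\{\mathrm{rk}(\lambda_1M_1+\lambda_2M_2),\ \mathrm{rk}(\lambda_3M_3+\lambda_4M_4)\big\}\ge q/4$$

*has mass at most $2/5$ under the joint distribution of the $\Lambda_j$.*

*Proof.* Rescale all norms to be at most $1$, and choose a rational $q'\le1$ in $[q,1.1q]$. Restricting to the leading right singular vectors of the block column, we represent the $M_j$ by $N\times\lceil q'N\rceil$ matrices.

Since $q/4>q'/5$, every $\lambda$ in the set has an open neighbourhood and a threshold $\eta_\lambda>0$ with the following property. For $\omega$-most $N$, throughout this neighbourhood, one of the two combinations has at least $q'N/5$ singular values $\ge\eta_\lambda$.

If the set had mass above $2/5$, so would a finite union of these neighbourhoods. For $\omega$-most $N$, this union would contain at least $2kN/5$ of the coefficient vectors $(\lambda_{1i},\dots,\lambda_{4i})$. This contradicts (G1) with parameter $q'$ and a rational $\eta$ below the finitely many thresholds. ∎

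*Three consequences.—* If $z\ne z'$, then

$$\mathrm{rk}(A;A')\le\mathrm{rk}(zA-A')+\mathrm{rk}(z'A-A').$$

Therefore

$$\mathrm{rk}(zA-A')\ge\tfrac12\,\mathrm{rk}(A;A')\quad\text{for all but at most one }z\in\mathbb C. \tag{C1}$$

Below, $D,D',\varphi,\varphi'$ are diagonal unitaries.

**(a)** *If $DXA+D'\bar XB=0$, then $A=B=0$. In particular, $\mathrm{rk}[DX,\ D'\bar X]=2$.*

Indeed, one of $A$ and $B$ has rank at least $q/2$. The set in Lemma 4 then has full mass, which forces $q=0$.

**(b)** *If $XR=DX$, then $R$ is a scalar.*

By Eq. (C1), $\mathrm{rk}(R-z)\ge1/2$ except possibly at one point $z_0$. Lemma 4 forces $D$ to have an atom of mass at least $3/5$ at $z_0$. Its spectral projection $E$ satisfies $EX(R-z_0)=0$. A second application of Lemma 4 gives $R=z_0$.

**(c)** *Suppose that $\bar\varphi\varphi'$ has no atom of mass above $1/10$, and that*

$$\varphi XA-XA'=D\,(\varphi'\bar XB-\bar XB').$$

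*Then $A=A'=0$ or $B=B'=0$.*

Suppose first that neither $\varphi$ nor $\varphi'$ has an atom of mass above $1/2$. One of $(A;A')$ and $(B;B')$ has rank at least $q/2$. By Eq. (C1), the set in Lemma 4 has mass at least $1/2$, so all four matrices vanish.

Suppose next that $\varphi$ has an atom of mass above $1/2$ at $z$. Multiply the equation by its spectral projection $E$. Apply Lemma 4 with

$$M_1=zA-A',\qquad M_2=0,\qquad M_3=B,\qquad M_4=B'.$$

If $\mathrm{rk}\,M_1\ge q/2$, the rank condition holds on all of $E$. Otherwise $\mathrm{rk}(B;B')\ge q/2$, and it holds on $E$ except where $\varphi'$ takes one value. On this exceptional part $\bar\varphi\varphi'$ is constant, so its mass is at most $1/10$. In both cases the condition holds on mass above $2/5$. Hence $q=0$ and $B=B'=0$. A large atom of $\varphi'$ is treated symmetrically.

*Lowering the rank.—* Fix $I=I_0\cup\{a\}$, and let $Y$ have blocks $V_c^\dagger$, $c\in I$. A *change of gauge* replaces every $V_c$ by $RV_cD_c$, possibly after conjugating all of them. It preserves Eq. (2) and the failure of Eq. (3). It replaces $Y$ by a matrix of the form $DYR^\dagger$ or $D\bar YR^\dagger$.

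**Lemma 5.** *If $\rho\in(0,1]$ is rational and $\mathrm{rk}(Y-X)\le\rho$, then $\mathrm{rk}(Y-X)\le2\rho/3$ after a change of gauge.*

*Proof.* Put $\gamma=\rho/3$. Represent $Y$ by $X+Z$, with $\mathrm{rank}\,Z\le\lceil\rho N\rceil$ and $\|Z\|\le2\sqrt k$. By Eq. (2), every probe satisfies

$$\lim_\omega\big\|\,|XU_b|-|(X+Z)V_b|\,\big\|_2=0 .$$

For any fixed $\kappa$, only $o(N)$ of its columns therefore violate (S3).

Fix a rational $\eta\le\eta_1$. By (G4), some probe has at least $N/4$ columns outside $\mathcal S(X+Z,\eta,\kappa)$. By (G2), at most $N/10$ of these violate (S1). Hence, for $\omega$-most $N$, more than $N/10$ of its columns violate (S2). Pick one of them, $u_1$. Then pick another, $u_2$, which is not exceptional in (G3) for $\Theta=\Psi(u_1)^2$.

Let $\eta$ tend to zero slowly along $\omega$, keeping $\eta_2$ fixed. We obtain diagonal unitaries $\Psi_s=\Psi(u_s)$ and $\Phi_s$ such that

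$$\mathrm{rk}\,[\Psi_sX,\ \bar\Psi_s\bar X,\ \Phi_sY]\le2+\gamma\qquad(s=1,2),$$

and such that $(\bar\Psi_1\Psi_2)^2$ has no atom of mass above $1/10$.

Consider the linear system

$$\Phi_sYT=\Psi_sXA_s+\bar\Psi_s\bar XB_s\qquad(s=1,2). \tag{C2}$$

It has five unknown blocks and rank at most $4+2\gamma$, so its kernel has dimension at least $1-2\gamma$. Since $\mathcal M$ is a $\mathrm{II}_1$ factor, there is a solution $(T;A_1;B_1;A_2;B_2)$ of rank $1-2\gamma$. By (a), all the $A_s$ and $B_s$ vanish on the kernel of $T$. Thus $\mathrm{rk}\,T=1-2\gamma$.

Eliminating $YT$ from Eq. (C2) gives

$$\varphi XA_1-XA_2=-\bar\Psi_2^2\,(\varphi'\bar XB_1-\bar XB_2),$$

where

$$\varphi=\Phi_2\bar\Phi_1\Psi_1\bar\Psi_2,\qquad \varphi'=\Phi_2\bar\Phi_1\bar\Psi_1\Psi_2 .$$

As $\bar\varphi\varphi'=(\bar\Psi_1\Psi_2)^2$, statement (c) shows that $B_1=0$ or $A_1=0$.

If $B_1=0$, then $YT=DXA_1$ with $D=\bar\Phi_1\Psi_1$. Since $Y^\dagger Y=X^\dagger X=k$, we have $T^\dagger T=A_1^\dagger A_1$. In a finite von Neumann algebra, this implies $A_1=RT$ for a unitary $R$. Hence $(Y-DXR)T=0$, and

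$$\mathrm{rk}(Y-DXR)\le2\gamma=2\rho/3 .$$

If $A_1=0$, the same argument applies with $\bar X$ in place of $X$. ∎

*Conclusion.—* The matrix $Y-X$ has $N$ columns, so $\mathrm{rk}(Y-X)\le1$. Applying Lemma 5 $j$ times gives a gauge in which

$$\lim_\omega\|Y-X\|_2^2\le4k\,(2/3)^j .$$

Choosing the best gauge separately for each $N$, we obtain $Y=X$ in the ultraproduct.

It remains to check that one gauge works for all indices. Use $I_0\cup\{251\}$ to arrange that $V_c=U_c$ in $\mathcal M$ for $c\in I_0$. For any $a>250$, the result for $I_0\cup\{a\}$ gives either $V_c=RU_cD_c$ or $\bar V_c=RU_cD_c$ throughout that set.

Restrict these relations to $I_0$. The second alternative contradicts (a). In the first, $R$ is a scalar by (b). Thus every $V_a$ equals $U_a$ in $\mathcal M$ up to a diagonal unitary. Equation (3) then holds for $\omega$-most $N$, contrary to the choice of the $V_a$. ∎

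## Appendix D. Lower bound on the number of measurements

With probability tending to one, each GUE spectrum lies in $[-3,3]$ and has at most $N/2$ levels in any interval of length $1$. Condition on such spectra. The eigenbases remain independent and Haar distributed.

*A fixed guess.—* At the cost of doubling its error, we may assume that a guess has the correct spectra. The unitary and antiunitary maps have an $\varepsilon_0$-net of at most $2(C/\varepsilon_0)^{2N^2}$ points, with $C$ absolute. Success therefore implies that $\|\hat H_a-M_a\|_2\le8\varepsilon_0$ for all $a$, where $(M_a)$ is one of that many fixed families with the correct spectra. Now

$$N\|\hat H_a-M_a\|_2^2=\sum_i\big\|(M_a-E_i^a)|i_a\rangle\big\|^2 ,$$

so at least half of the vectors in this sum have norm at most $12\varepsilon_0$.

Each $M_a-E_i^a$ has at least $N/2$ singular values $\ge1/2$. By Eq. (A1) and Lemma 1, the probability for one $a$ is at most $2^N(48\varepsilon_0)^{N^2/4}$. Raise this to the power $m_0$ and sum over the net. For small $\varepsilon_0$, any fixed guess succeeds with probability at most $e^{-N^2}$.

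*Information in the data.—* Given the spectra, the first outcome of a measurement is independent of the eigenbases. By Jensen's inequality, the mean relative entropy of the second outcome with respect to the uniform distribution is at most

$$\ln\Big(N\sum_j\mathbb E\,|\langle j_b|i_a\rangle|^4\Big)=\ln\frac{2N}{N+1}<\ln2 .$$

An adaptive experiment with $n$ measurements can be simulated from $n$ samples of each quench. These samples are independent given the eigenbases, so their mutual information with the eigenbases is at most $m_0^2\,n\ln2$.

Apply Eq. (5) to the joint law of the eigenbases and the samples, and to the product of its marginals. The success probability is at most

$$\frac{(m_0^2\,n+1)\ln2}{N^2}+o(1).$$

This proves Theorem 3(ii) with $c=1/(2m_0^2)$. ∎
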